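\documentclass{amsart}

\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amssymb}
\usepackage{tikz}
\usepackage{enumerate}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{case}{Case}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{Two-player Tower of Hanoi with longer bans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the two-player Tower of Hanoi of Chappelon, Larsson and Matsuura, a disk that has just been moved is banned for one move. The first player then wins normal play on three pegs, and on more pegs the game with at least three disks is drawn. We ask what happens when the ban lasts $m$ moves. For every even $m$ we solve normal play (a player without a move loses) from the usual starting position: with $n$ disks and $k\ge3$ pegs, the first player wins if $\min\{n,k-1,m\}$ is odd, and the second player wins otherwise. For all $m,n\ge 2$, a single player can transfer the tower if and only if $\min\{n,k\}\ge m+2$, and the ban then multiplies the minimal number of moves by at most $4(m+1)$, up to an additive term $O(m^2)$. Finally, the longest ban that admits endless play from some configuration on $k$ pegs is $(c+o(1))k^2$, for a constant $c$ with $4/15\le c\le 6-4\sqrt2$.
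\end{abstract}

\maketitle

\section{Introduction/overview}

In Lucas's Tower of Hanoi (see \cite{HKP} for its history and mathematics), nobody in a hurry moves the same disk twice in a row. Chappelon, Larsson and Matsuura \cite{CLM} made this habit into a rule, and so obtained an impartial game for two players, whom they named Anh (first player) and Bao (second player). Their ban lasts for exactly one move. Here we treat its length as a parameter. We ask who profits from a longer ban, and how long a ban the puzzle can bear.

Let $n\ge1$, $k\ge3$ and $m\ge1$ be integers. The disks are numbered $1,\dots,n$ from the smallest to the largest, and in the \emph{starting position} they form a tower on Peg~1. A move takes the top disk of one of the $k$ pegs and puts it on a larger top disk or on an empty peg. We add a \emph{ban of length $m$}:
\begin{center}
\emph{a disk that is moved at time $t$ may not be moved at the times $t+1,\dots,t+m$.}
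\end{center}
Time counts moves, so Anh plays at the odd times and Bao at the even times. Throughout the paper we write
$$L=m+1,$$
so the ban says that no disk occurs twice among $L$ consecutive moves. A \emph{position} is a configuration of the disks together with a record of the last $m$ moves (or of all moves, if there have been fewer).

Here is an example with five disks, four pegs and $m=2$. The two dark disks were the last to be moved.

\begin{center}
\begin{tikzpicture}[scale=0.33]
\draw (0,0) -- (28,0);
\foreach \x in {3.5,10.5,17.5,24.5} \draw (\x,0) -- (\x,3);
\draw[fill=black!10] (0.5,0) rectangle (6.5,0.6);
\draw[fill=black!55] (8,0) rectangle (13,0.6);
\draw[fill=black!10] (16,0) rectangle (19,0.6);
\draw[fill=black!55] (16.5,0.6) rectangle (18.5,1.2);
\draw[fill=black!10] (22.5,0) rectangle (26.5,0.6);
\end{tikzpicture}
\end{center}

\noindent Disk~5 is not banned, but it has nowhere to go. The only options are to move disk~3 from Peg~4 to Peg~1 or to Peg~2.

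\subsection{Normal play}
We use the normal play convention: whoever has no legal move loses, and the game is drawn if neither player can force a win. For $m=1$ this is the game of \cite{CLM} with their ending condition (EC5), where a tower may be completed on any peg. Anh wins that game on three pegs, and it is drawn if $k\ge4$ and $n\ge3$ \cite[Corollary~3 and Theorem~4]{CLM}.

An even ban behaves quite differently. Our main result, Theorem~\ref{thm:even}, determines the outcome of the starting position for all even $m$ and all $n$ and $k$. It is never a draw. Apart from the cases where the game ends during its forced opening, \emph{Bao} wins, and he does so within $3m+4$ moves, however many disks and pegs there are. For odd $m\ge3$ we only settle the cases where $k\le m+1$ or $n<3(m+1)/2$.

\subsection{Transferring the tower}
A ban of length one costs a single player nothing. A longer ban rules out the familiar three-peg routine, in which every second move uses the same disk. In Section~\ref{S:gen} we prove that, for $m,n\ge2$, the tower can be transferred exactly when there are at least $m+2$ pegs and at least $m+2$ disks. In Section~\ref{S:min} we deduce that, for fixed $m$, the minimal number of moves is then within a constant factor of the classical one.

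\subsection{Cyclic play}
If $m\ge k-1$, play from the starting position stops almost at once. From other configurations it can go on forever under much longer bans. In Section~\ref{S:cyc} we show that the longest such ban on $k$ pegs is asymptotic to $ck^2$ for some constant $c$. A simple periodic pattern suggests that $c=1/4$, and that pattern is optimal on three and four pegs. Nevertheless we prove that
$$0.266\ldots=4/15\le c\le 6-4\sqrt2=0.343\ldots.$$
We do not determine $c$.

The closest earlier work is \cite{CLM}, from which we take the game, the players and the case $m=1$. Section~7 of that paper considers weaker bans, such as a ko-rule, and looks for rules that favor Bao. It finds one, different from ours, under which he wins with two or three disks. We know of no earlier study of longer bans for this puzzle, although the device is the same as the tabu list in local search \cite{Gl}. Other variants forbid or weight the moves between given pegs \cite{Sa,HM}, or move several disks in parallel \cite{WC}. Our upper bound on $c$ leads to orderings of the edges of a graph in which consecutive edges span few vertices. These are the \emph{cluttered orderings} studied for complete and complete bipartite graphs in \cite{CCF,MAJ}. Our graphs are not of a prescribed form, and we prove the required bound directly.

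\section{The ending condition and the opening}\label{S:end}

It is convenient to move the ban from the disks to the pegs. A peg is \emph{locked} at time $t$ if it received a disk at one of the times $t-m,\dots,t-1$.

\begin{lem}\label{lem:lock}
A peg is locked if and only if it has a banned disk on top. If $k\ge m+2$, then the current player has no move if and only if every non-empty peg is locked. If $k\ge m+2$ and exactly one non-empty peg is unlocked, then some peg is empty.
\end{lem}

\begin{proof}
The last disk received by a locked peg has been banned since it arrived, so it is still on top. Conversely, a banned disk lies on a peg that received it during the last $m$ moves. If $k\ge m+2$, then at least two pegs are unlocked, which gives the last statement. Between two unlocked pegs there is a legal move unless both are empty, which gives the second statement.
\end{proof}

For $m=1$ the game therefore ends exactly when a tower has been completed, in agreement with (EC5). In general, for $k\ge m+2$, it ends with at most $m$ piles, each of which has recently received its top disk.

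The first moves are forced, up to the names of the pegs. We call them the \emph{opening}.

\begin{lem}\label{lem:open}
Let $r=\min\{n,k-1,L\}$. From the starting position, the first $r$ moves take the disks $1,\dots,r$, in this order, to $r$ distinct empty pegs. If $r\le m$, then the game ends after these moves.
\end{lem}

\begin{proof}
Let $i\le L$, and suppose that the first $i-1$ moves were as described. At time $i$ the disks $1,\dots,i-1$ are banned. Hence the only possible move takes disk $i$ to an empty peg. This move exists if and only if $i\le n$ and $i\le k-1$.
\end{proof}

\section{General play}\label{S:gen}

In this section one player makes all the moves. A move from Peg~$i$ to Peg~$j$ is written $ij$. For example, the sequence
$$12-13-14-24-32-13-41-43-23-13$$
transfers four disks to Peg~3. It moves the disks $1,2,3,1,2,4,1,3,2,1$, so it respects the ban of length~$2$.

For the two lemmas below, assume that $m\ge2$, $k\ge L+1$ and $n\ge L+1$. We divide play into \emph{rounds} of $L$ moves, and we call the $L$ places in a round its \emph{slots}. The ban is respected provided that
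\begin{itemize}
\item[(R)] no disk is moved twice in a round, and a disk that is moved in two consecutive rounds has the same slot in both.
\end{itemize}
All the rounds that we construct satisfy (R).

The disks $1,\dots,L$ are \emph{small} and the others are \emph{large}. A peg is \emph{clear} if it holds no small disk. There is always a clear peg, and any small top disk may be put on it. A position at the end of a round is \emph{spread}, of \emph{order} $(d_1,\dots,d_L)$, if the small disks lie on distinct pegs and the round moved them in the order $d_1,\dots,d_L$, where $d_1=1$. The opening leads to a spread position of order $(1,2,\dots,L)$.

In a spread position, let $p_i$ be the peg of $d_i$ and let $p_0$ be a clear peg. A \emph{rotation} is the round that moves $d_i$ from $p_i$ to $p_{i-1}$ for $i=1,\dots,L$. It leads to a spread position of the same order.

\begin{lem}\label{lem:sim}
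Consider a spread position, and a move of a large disk that would be legal without the small disks and without the ban. In at most four rounds one can make this move, and no other move of a large disk, and reach a spread position of the same order.
\end{lem}

\begin{proof}
Let the move go from peg $P$ to peg $Q$. After zero, one and two rotations, $d_L$ lies on $p_L$, $p_{L-1}$ and $p_{L-2}$ respectively. So at most two rotations bring $d_L$ to a peg other than $P$ and $Q$. Now let $j$ be the largest index such that $d_j$ lies on $P$ or $Q$, and let $j=1$ if there is none. Then $j<L$, and $d_{j+1},\dots,d_L$ avoid $P$ and $Q$. We play the following round.
\begin{enumerate}[i)]
\item In slot 1, put disk 1 on $d_{j+1}$. For the rest of the round the small disks occupy $L-1$ pegs, so at least two pegs are clear.
\item In slot $i$, for $2\le i\le j$, move $d_i$ to a clear peg other than $P$ and $Q$. Such a peg exists, because one of $P$ and $Q$ still holds $d_j$.
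\item Both $P$ and $Q$ are now clear. In slot $j+1$, move the large disk.
\item In slot $i$, for $j+2\le i\le L$, move $d_i$ to any clear peg.
\end{enumerate}
In one more round we move each of $d_1,\dots,d_L$ in turn to a clear peg. The first of these moves uncovers $d_{j+1}$, and the resulting position is spread.
\end{proof}

The small disks leave the tower in increasing order, but they must return in decreasing order. One extra disk is enough to reverse them.

\begin{lem}\label{lem:rev}
After the opening, one can reach a spread position of order $(1,L,L-1,\dots,2)$ in at most $3m/2+2$ rounds, moving no large disk except $L+1$.
\end{lem}

\begin{proof}
Call a peg \emph{vacant} if it holds none of the disks $1,\dots,L+1$. In the first round, put disk 1 on disk $L+1$, and then move each of $2,\dots,L$ in turn to a vacant peg. From the first of these moves until the last round below, the disks $2,\dots,L+1$ lie on $L$ distinct pegs, and disk~1 covers one of them, the \emph{resting} disk. In particular there is a vacant peg throughout.

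Suppose that $x$ has rested during a round, and let $y\in\{2,\dots,L+1\}\setminus\{x\}$. In the next round we can make $y$ the resting disk. We put disk 1 on $y$, give the slot of $y$ to $x$, keep all other slots, and move the disks in the slots $2,\dots,L$ to vacant pegs. This satisfies (R), since $x$ was not moved in the preceding round.

When $L+1$ is resting, the three successive choices $y=a$, $y=b$, $y=L+1$ exchange the slots of two disks $a,b\in\{2,\dots,L\}$, and leave $L+1$ resting again. With $\lfloor m/2\rfloor$ such exchanges we reverse the order of $2,\dots,L$. In a last round we move each of $1,L,L-1,\dots,2$ in turn to a clear peg.
\end{proof}

\begin{thm}\label{thm:transfer}
Let $m\ge2$ and $n\ge2$. Under a ban of length $m$, the tower can be transferred from Peg~1 to another given peg if and only if $k\ge m+2$ and $n\ge m+2$.
\end{thm}

\begin{proof}
Suppose that there is a transfer. By Lemma~\ref{lem:open} we have $k-1\ge L$ and $n\ge L$. If $n=L$, then any $L$ consecutive moves use every disk once, so the disks are moved in the periodic order $1,2,\dots,L,1,2,\dots$. But the last two moves of a transfer use disk 2 and then disk 1, which is impossible since $L\ge3$. Hence $n\ge L+1$.

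Conversely, let $k,n\ge L+1$, and let $F$ be the final peg. We proceed as follows.
\begin{enumerate}[1)]
\item Play the opening, and apply Lemma~\ref{lem:rev}.
\item If disk $L+1$ is not on Peg~1, return it there by Lemma~\ref{lem:sim}.
\item Take a shortest classical transfer of the $n-L$ large disks to $F$, and carry out each of its moves by Lemma~\ref{lem:sim}.
\item Rotate until disk 1 lies on $F$. To do so, choose the clear peg $p_0$ so that $F\in\{p_0,\dots,p_L\}$, and use only these $L+1$ pegs. Disk 1 starts on $p_1$ and then visits $p_0,p_L,p_{L-1},\dots,p_2$, so at most $L$ rotations are needed.
\item Move disk 1 to a clear peg. Now $F$ holds exactly the large disks. In the remaining slots of this round put $L,L-1,\dots,2$ on $F$, and in the first slot of the next round put disk 1 on top.
\end{enumerate}
This completes the transfer.
\end{proof}

\section{Normal play: an even ban favors Bao}\label{S:normal}

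We return to two players and the starting position. Whoever moves first after the opening can dictate the opponent's replies for a while, by stacking the small disks in pairs.

\begin{lem}\label{lem:pair}
Let $n\ge L$ and $k\ge L+1$. For $i=1,\dots,\lfloor L/2\rfloor$, as long as the game lasts, the player who moves at time $L+1$ can put disk $2i-1$ on disk $2i$ at time $L+2i-1$. If $n\ge L+i$, the opponent must reply by moving disk $L+i$ from Peg~1 to an empty peg. Otherwise the opponent has no reply.
\end{lem}

\begin{proof}
We use induction on $i$. The disks $2i-1$ and $2i$ are still alone on their pegs, and disk $2i-1$ was last moved at time $2i-1$. So the proposed move is legal. At time $L+2i$, the locked pegs are those that received a disk at one of the times $2i+1,\dots,L+2i-1$. Since $2i\le L$, these include the pegs of the disks $2i+1,\dots,L$ and all pegs that have received a disk after the opening. Thus every non-empty peg other than Peg~1 is locked. If $n<L+i$, then Peg~1 is empty. Otherwise its top disk is $L+i$, which is larger than every disk on the other pegs. It can only go to an empty peg, and there is one by Lemma~\ref{lem:lock}.
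\end{proof}

When $m$ is even, $L$ is odd. A pair built by one player then unlocks at a turn of the other player, who can be made to take it apart.

\begin{thm}\label{thm:even}
Let $m\ge2$ be even, $n\ge1$ and $k\ge3$. In normal play from the starting position, Anh wins if $\min\{n,k-1,m\}$ is odd, and Bao wins otherwise. In particular, Bao wins whenever $n\ge m+1$ and $k\ge m+2$. The winner can force the game to end within $3m+4$ moves.
\end{thm}

\begin{proof}
If $\min\{n,k-1\}\le m$, then by Lemma~\ref{lem:open} the game lasts exactly $\min\{n,k-1\}$ moves, and we are done. So let $n\ge L$ and $k\ge L+1$, and write $m=2h$, so that $L=2h+1$. Bao moves at time $L+1$, and he follows Lemma~\ref{lem:pair}. If $n<L+h$, this wins before time $2L$. Otherwise he continues, at time $2L$, by returning disk $L$ to Peg~1.

There are now $L$ non-empty pegs. We name them
$$A_1,\ B_1,\ A_2,\ B_2,\ \dots,\ A_h,\ B_h,\ A_{h+1}$$
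in the order in which they received their top disks; see Table~\ref{table:1}. We say that one of these pegs is \emph{spoiled} once Anh has put a disk on it after time $2L$. Note that any peg that receives a disk after time $2L$ stays locked at least up to and including time $3L$.

\begin{table}[ht]
\caption{The position after time $2L$, where $1\le i\le h$. The last column applies if the peg receives no further disk.}\label{table:1}
\begin{tabular}{|c|c|c|c|}
\hline
Peg & Disks, from the top & Last received a disk at time & First unlocked at time\\
\hline
$A_i$ & $2i-1,\ 2i$ & $L+2i-1$ & $2L+2i-1$ (Anh)\\
\hline
$B_i$ & $L+i$ & $L+2i$ & $2L+2i$ (Bao)\\
\hline
$A_{h+1}$ & $2h+1$, then any unmoved disks & $2L$ & $3L$ (Anh)\\
\hline
\end{tabular}
\end{table}

For $1\le i\le h$, \emph{stage $i$} consists of Anh's move at time $2L+2i-1$ and Bao's move at time $2L+2i$. Unless he has already won, Bao ensures that the following holds at the beginning of stage $i$.
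\begin{itemize}
\item[$(*)$] The peg $A_i$ is not spoiled. In each stage $j<i$, Anh moved disk $2j-1$, and Bao moved disk $2j$ to $B_j$.
\end{itemize}
This is true for $i=1$. Suppose that it is true for some $i\le h$. Every non-empty peg outside the list $A_i,B_i,\dots,A_{h+1}$ has then received a disk after time $2L$, so it is locked up to time $3L$. By Table~\ref{table:1}, the only unlocked non-empty peg at Anh's turn is $A_i$, and she must move disk $2i-1$.

At Bao's turn, the unlocked non-empty pegs are $A_i$, which now holds only disk $2i$, and $B_i$, unless it is spoiled. The only further peg that can become unlocked at Anh's next turn, at time $2L+2i+1\le3L$, is $A_{i+1}$. It does so only if it has received no disk after time $2L$. There are four cases.

\begin{case}
The peg $B_i$ is spoiled. If $A_{i+1}$ is not spoiled, then its top disk is $2i+1$, and Bao puts disk $2i$ on it. If $A_{i+1}$ is spoiled, he moves disk $2i$ to an empty peg, which exists by Lemma~\ref{lem:lock}. Either way Anh finds every non-empty peg locked, and loses.
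\end{case}

\begin{case}
The peg $A_{i+1}$ is spoiled, but $B_i$ is not. Bao moves disk $2i$ to $B_i$, and again Anh finds every non-empty peg locked.
\end{case}

\begin{case}
Neither peg is spoiled, and $i<h$. Bao moves disk $2i$ to $B_i$, and $(*)$ holds for $i+1$.
\end{case}

\begin{case}
Neither peg is spoiled, and $i=h$. Then Case~3 occurred in all earlier stages, so each of $B_1,A_2,\dots,B_h,A_{h+1}$ has been found unspoiled at some moment after time $2L+1$. It follows that Anh moved disk 1 to an empty peg at time $2L+1$, and it is still alone there.

Bao puts disk $2h$ on $A_{h+1}$. At time $3L$, every non-empty peg except $B_h$ is locked and has one of the disks $1,\dots,2h$ on top. So Anh must move $L+h$, the only disk of $B_h$, to an empty peg. At time $3L+1$ the ban on disk 1 has expired, and Bao puts it on disk 2, thereby emptying its peg. All top disks now belong to the list
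$$3,\ 4,\ \dots,\ 2h,\ L+h,\ 1,$$
which for $h=1$ consists of its last two terms. These are the disks of the last $m$ moves, so Anh loses.
\end{case}

In all cases Bao makes the last move, at the latest at time $3L+1=3m+4$.
\end{proof}

For example, with $m=2$, four pegs and any $n\ge4$, the line ending in Case~4 is
$$12-13-14-23-12-41-34-31-23-41.$$
For $n=5$, the position after its fifth move is the one pictured in the introduction.

For odd bans, the same criterion holds when there are few pegs or few disks.

\begin{thm}\label{thm:odd}
Let $m$ be odd, and suppose that $k\le m+1$ or $n<3(m+1)/2$. In normal play from the starting position, Anh wins if $\min\{n,k-1,m\}$ is odd, and Bao wins otherwise.
\end{thm}

\begin{proof}
If $\min\{n,k-1\}\le m$, apply Lemma~\ref{lem:open}. Otherwise the minimum in the statement is $m$, and we have $k\ge L+1$ and $L\le n<3L/2$. Since $L$ is even, Anh moves at time $L+1$. She follows Lemma~\ref{lem:pair}, and Bao has no reply when $i=n-L+1\le L/2$.
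\end{proof}

On four pegs we now know the outcome for every ban, and all three outcomes occur.

\begin{cor}
On four pegs with $n\ge3$ disks, the starting position is drawn if $m=1$, won by Bao if $m=2$, and won by Anh if $m\ge3$.
\end{cor}

\begin{proof}
The three statements follow from \cite[Theorem~4]{CLM}, Theorem~\ref{thm:even} and Lemma~\ref{lem:open} respectively.
\end{proof}

\section{Cyclic play: the longest ban}\label{S:cyc}

In this section play may begin in any configuration, with any finite number of disks. Let $\mu(k)$ be the supremum of those $m$ for which some infinite sequence of moves on $k$ pegs respects the ban of length $m$. For given $n$ there are finitely many positions, so $m\le\mu(k)$ says exactly that the game is \emph{cyclic} for some $n$, that is, some position can recur. Clearly $\mu$ is non-decreasing.

\subsection{Endless play under long bans}

\begin{lem}\label{lem:cons}
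For integers $b\ge x\ge1$ and $j\ge1$ with $b+jx\ge3$,
$$\mu(b+jx)\ge j\left(bx+\binom x2\right)-x^2.$$
\end{lem}

\begin{proof}
The \emph{height} of a peg is its number of disks. We start with a \emph{staircase} of $b$ pegs, of heights $0,1,\dots,b-1$, and a queue of $j$ \emph{teams}, each consisting of $x$ pegs of heights $b,b+1,\dots,b+x-1$. The $a$th disk from the bottom of a peg belongs to \emph{layer} $a$. We choose the sizes so that, for each $a$, all disks of layer $a+1$ are smaller than all disks of layer $a$. We will only move from a peg of some height $a$ to a peg of height $a-1$. Such a move keeps the disk in its layer, so it obeys the size rule.

Play is divided into periods. At the beginning of a period, let $W$ be the first team in the queue, and let $U$ consist of the $x$ highest pegs of the staircase. The period has two steps.
\begin{enumerate}[i)]
\item For $i=0,\dots,x-1$ in turn, the pegs of $U$ have the heights $b-x+i,\dots,b-1+i$. The peg of $W$ of height $b+i$ gives one disk to each of them, from the highest to the lowest. It is left with height $b-x+i$.
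\item For $i=0,\dots,x-1$ in turn, the $b-x$ staircase pegs outside $U$, together with the $i$ pegs of $W$ already treated in this step, have the heights $0,\dots,b-x+i-1$. The peg of $W$ of height $b-x+i$ gives one disk to each of them, from the highest to the lowest. It is left empty.
\end{enumerate}
Step~i) takes $x^2$ moves. The whole period moves each disk that was on $W$ once, so it takes $P=bx+\binom x2$ moves. Afterwards the pegs of $U$ have the heights $b,\dots,b+x-1$, and they join the end of the queue as a team. The pegs of $W$ and the rest of the old staircase form the new staircase. Hence we can repeat forever.

A peg gives disks only in a period in which it belongs to $W$, and in that period it gives all its disks before it receives any. Its previous receipt of a disk, if there was one, took place in step~i), $j$ periods earlier. So at least $jP-x^2$ moves lie between any arrival at a peg and any later departure from it. By Lemma~\ref{lem:lock}, a ban of this length is respected.
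\end{proof}

\begin{lem}\label{lem:blow}
For all integers $k\ge3$ and $t\ge1$, we have $\mu(tk)\ge t^2\mu(k)$.
\end{lem}

\begin{proof}
Take an infinite play on $k$ pegs that respects a ban of length $m$. Replace each peg by a group of $t$ pegs numbered $1,\dots,t$. Replace each disk $d$ by $t^2$ copies $(d,a,b)$, where $1\le a,b\le t$, and order all copies by size lexicographically. The copies of $d$ lie in the group that corresponds to the peg of $d$. They are stored either \emph{by rows}, with $(d,a,b)$ on peg $a$, or \emph{by columns}, with $(d,a,b)$ on peg $b$. Initially all are stored by rows.

Suppose that $d$ is to be moved, and that its copies are stored by rows. For $a=t,t-1,\dots,1$, and for each $a$ for $b=1,\dots,t$, move $(d,a,b)$ to peg $b$ of the target group. Neither group holds a copy of a smaller disk. Each source peg gives its copies of $d$ in increasing order, and each target peg receives them in decreasing order. So these $t^2$ moves obey the size rule, and they leave the copies stored by columns. If the copies were stored by columns, exchange the roles of $a$ and $b$.

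Between two moves of the same copy we imitate at least $m$ original moves, which takes at least $t^2m$ moves.
\end{proof}

\subsection{Bans that end every game}

Fix a sequence of moves that respects a ban of length $m$. For each peg, list its arrivals and departures chronologically, and cut the list wherever an arrival is immediately followed by a departure. We call the pieces \emph{sessions}. A session consists of some departures followed by some arrivals, and either part may be empty. Each move \emph{joins} a session of its source to a session of its target.

\begin{lem}\label{lem:sess}
No two moves join the same pair of sessions. Any $m+1$ consecutive moves involve at most one session of each peg.
\end{lem}

\begin{proof}
Suppose that a move from a session $\sigma$ to a session $\tau$ is later followed by another move joining them. The later move cannot go from $\tau$ to $\sigma$, since $\tau$ has no departure after an arrival. If it goes from $\sigma$ to $\tau$, then its disk lay below the first disk during $\sigma$, and comes to lie above it during $\tau$. This is impossible.

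At a cut, the disk that arrives is also the disk that departs, so the two times differ by at least $m+1$. This proves the second statement.
\end{proof}

Thus the moves are the edges of a simple graph, ordered so that any $m+1$ consecutive edges span at most $k$ vertices. This is an $(m+1,k)$-cluttered ordering in the sense of \cite{CCF}.

\begin{lem}\label{lem:upper}
Let $\lambda=6-4\sqrt2$. If $m>\lambda k^2$, then every sequence of moves on $k$ pegs that respects the ban of length $m$ is finite, and its length is bounded in terms of $k$ and $m$ alone.
\end{lem}

\begin{proof}
Let $q=\lceil m/2\rceil$, so that $m\le 2q\le m+1$. Suppose that the sequence begins with $N\ge1$ blocks of $q$ moves each. Let $V_i$ be the set of sessions involved in block $i$, and put
$$a_i=|V_i|,\qquad u_i=1-a_i/k,\qquad z_i=|V_{i-1}\cap V_i|\quad (i\ge2).$$
By Lemma~\ref{lem:sess} we have $a_i\le k$ and $a_i^2\ge2\binom{a_i}2\ge2q>\lambda k^2$. Since $\lambda=(2-\sqrt2)^2$, this gives $0\le u_i\le\rho$, where $\rho=\sqrt2-1$. The same lemma gives $|V_{i-1}\cup V_i|\le k$, and hence
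$$z_i\ge k(1-u_{i-1}-u_i)>0.$$

The $Nq$ moves are distinct pairs of sessions. Counting each pair at the first set $V_i$ that contains it, we obtain
$$Nq\le\binom{a_1}2+\sum_{i=2}^N\left(\binom{a_i}2-\binom{z_i}2\right)\le\frac{a_1^2}2+\sum_{i=2}^N\frac{a_i^2-z_i^2}2.$$
Define
$$f(u,v)=u+v-\frac{u^2+v^2}2-2uv,\qquad g(u)=u-\frac{u^2}2.$$
Then $(1-v)^2-(1-u-v)^2=f(u,v)+g(u)-g(v)$. Moreover $g(u_N)\ge0$ and $(1-u_1)^2+g(u_1)\le1$. Therefore
\begin{equation}\label{eq:count}
\frac{2Nq}{k^2}\le 1+\sum_{i=2}^N f(u_{i-1},u_i).
\end{equation}

We claim that $f\le\lambda$ on $[0,\rho]^2$. By symmetry we may assume that $v\le u$. On $[0,1/3]^2$ both partial derivatives of $f$ are non-negative, so for $u\le1/3$ we have $f(u,v)\le f(1/3,1/3)=1/3<\lambda$. For $1/3\le u\le\rho$ we have
$$f(u,v)=\frac12-u+\frac32u^2-\frac12(v+2u-1)^2\le\frac12-\rho+\frac32\rho^2=\lambda,$$
because $\frac12-u+\frac32u^2$ is increasing for $u\ge1/3$. This proves the claim.

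Now \eqref{eq:count} yields $Nm\le k^2+N\lambda k^2$, that is, $N\le k^2/(m-\lambda k^2)$.
\end{proof}

\begin{thm}\label{thm:cyc}
For every $k\ge3$,
$$\left\lfloor\frac{k^2}4\right\rfloor-1\le\mu(k)\le\min\left\{\binom{k-1}2,\ (6-4\sqrt2)k^2\right\}.$$
In particular $\mu(3)=1$ and $\mu(4)=3$. If $k$ is a multiple of $15$, then $\mu(k)\ge4k(k-1)/15$. The limit $c=\lim_{k\to\infty}\mu(k)/k^2$ exists, and
$$\frac4{15}\le c\le6-4\sqrt2.$$
\end{thm}

\begin{proof}
The first lower bound is Lemma~\ref{lem:cons} with $x=1$, $b=\lceil k/2\rceil$ and $j=\lfloor k/2\rfloor$. For $k=15t$ we take instead $x=2t$, $b=7t$ and $j=4$, and get
$$\mu(k)\ge4(16t^2-t)-4t^2=\frac{4k(k-1)}{15}.$$

The bound $\mu(k)\le(6-4\sqrt2)k^2$ is Lemma~\ref{lem:upper}. For the other upper bound, consider an infinite play, and let $d$ be the smallest disk that is moved infinitely often. Choose a move of $d$ after which no smaller disk is moved. During the next $m$ moves the peg of $d$ neither gives nor receives a disk. By Lemma~\ref{lem:sess}, these moves join distinct pairs among at most $k-1$ sessions, so $m\le\binom{k-1}2$.

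Finally, let $c=\sup_{k\ge3}\mu(k)/k^2$, which lies in the stated interval by the above. For $K\ge k$, monotonicity and Lemma~\ref{lem:blow} give $\mu(K)\ge\lfloor K/k\rfloor^2\mu(k)$. Hence $\liminf_{K\to\infty}\mu(K)/K^2\ge\mu(k)/k^2$ for every $k$, and so $\mu(K)/K^2$ tends to $c$.
\end{proof}

\section{The minimal number of moves for transferring the tower}\label{S:min}

Let $\mathrm{H}_k(n)$ be the minimal number of moves for transferring $n$ disks to another peg in the classical puzzle on $k$ pegs, and let $\mathrm{H}_{k,m}(n)$ be the corresponding number under a ban of length $m$. We can compare the two without knowing either.

\begin{thm}\label{thm:min}
If $m\ge2$ and $k,n\ge m+2$, then
$$\mathrm{H}_k(n)\le \mathrm{H}_{k,m}(n)\le(m+1)\bigl(4\,\mathrm{H}_k(n-m-1)+3m+10\bigr).$$
\end{thm}

\begin{proof}
A transfer under the ban is also a classical transfer, which gives the lower bound. The five steps in the proof of Theorem~\ref{thm:transfer} take at most
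$$3m/2+3,\qquad 4,\qquad 4\,\mathrm{H}_k(n-m-1),\qquad m+1,\qquad 2$$
rounds respectively, and a round has $m+1$ moves.
\end{proof}

Since $\mathrm{H}_k$ is increasing, the upper bound is at most $4(m+1)\mathrm{H}_k(n)+O(m^2)$. For instance, Bousch \cite{Bo} proved that $\mathrm{H}_4(n)=\sum_{i=0}^{n-1}2^{\nabla i}$, where $\nabla i$ is the largest integer $p$ with $p(p+1)/2\le i$. This sum is of order $\sqrt n\,2^{\sqrt{2n}}$, and therefore
$$\mathrm{H}_{4,2}(n)=\Theta\bigl(\sqrt n\,2^{\sqrt{2n}}\bigr).$$
On four pegs, then, a ban of length two does not change the order of growth, whereas a ban of length three makes every transfer of two or more disks impossible.

\section{Discussion}

We have found two thresholds for the length of the ban on $k$ pegs. A tower of at least $k$ disks can be transferred as long as $m\le k-2$, but some configurations allow endless play up to $m=(c+o(1))k^2$. Below the first threshold, every even ban makes the game on such a tower a win for Bao. Three questions remain.

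\subsection{Who wins under an odd ban?}
We leave open the case of odd $m\ge3$ with $k\ge m+2$ and $n\ge3(m+1)/2$. Here a pair unlocks at a turn of the player who built it, so the strategy of Theorem~\ref{thm:even} does not carry over. For $m=1$ and $k\ge4$, the bound on $n$ in Theorem~\ref{thm:odd} is sharp, since three disks already give a draw. The smallest open instance is $m=3$, $k=5$, $n=6$.

\subsection{What is the constant $c$?}
The proof of Lemma~\ref{lem:upper} uses the sizes of the disks only through Lemma~\ref{lem:sess}. It ignores, for example, that a peg must give back its disks in the reverse of the order in which they arrived. Is $c=4/15$? The first value of $\mu$ not determined by Theorem~\ref{thm:cyc} is $\mu(5)\in\{5,6\}$.

\subsection{How much does the ban cost?}
For fixed $m\ge2$ and $k\ge m+2$, Theorem~\ref{thm:min} places all limit points of $\mathrm{H}_{k,m}(n)/\mathrm{H}_k(n)$ between $1$ and $4(m+1)$. We do not know whether this ratio converges, or whether its limit points must grow with $m$.

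\begin{thebibliography}{99}

\bibitem{Bo} T. Bousch, La quatri\`eme tour de Hano\"{\i}, \emph{Bull. Belg. Math. Soc. Simon Stevin} \textbf{21} (2014), 895--912.

\bibitem{CLM} J. Chappelon, U. Larsson and A. Matsuura, Two-player Tower of Hanoi, \emph{Internat. J. Game Theory} \textbf{47} (2018), 463--486. Numbering as in arXiv:1503.03345, version dated August 10, 2017.

\bibitem{CCF} M. B. Cohen, C. J. Colbourn and D. Froncek, Cluttered orderings for the complete graph, in \emph{Computing and Combinatorics (COCOON 2001)}, Lecture Notes in Comput. Sci. 2108, Springer, 2001, 420--431.

\bibitem{Gl} F. Glover, Tabu search, Part I, \emph{ORSA J. Comput.} \textbf{1} (1989), 190--206.

\bibitem{HKP} A. M. Hinz, S. Klav\v{z}ar and C. Petr, \emph{The Tower of Hanoi -- Myths and Maths}, second edition, Birkh\"auser, 2018.

\bibitem{HM} A. M. Hinz and E.-M. Mehiri, The weighted Tower of Hanoi: algebraic structure, phase transitions, and integer sequences, arXiv:2605.16956 (2026).

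\bibitem{MAJ} M. M\"uller, T. Adachi and M. Jimbo, Cluttered orderings for the complete bipartite graph, \emph{Discrete Appl. Math.} \textbf{152} (2005), 213--228.

\bibitem{Sa} A. Sapir, The Tower of Hanoi with forbidden moves, \emph{Comput. J.} \textbf{47} (2004), 20--24.

\bibitem{WC} J.-S. Wu and R.-J. Chen, The Towers of Hanoi problem with parallel moves, \emph{Inform. Process. Lett.} \textbf{44} (1992), 241--243.

\end{thebibliography}

\end{document}
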